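# How Much Negative Momentum Does the Optimistic Method with Batching Need? Tight Bounds for Monotone Finite-Sum Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pichugin, Pechin, Beznosikov and Gasnikov solve monotone variational inequalities with $M$ Lipschitz terms in $\mathcal O(\sqrt M/\varepsilon)$ evaluations, for every batch size $b\le\sqrt M$. Their optimistic method uses a negative momentum of strength $\gamma=b/M$. We determine the cost of weakening it. For $0\le\gamma\le\min\{b/M,1/16\}$, a constant stepsize, the averaged iterate and small $\varepsilon$, the dimension-free complexity is
$$\Theta\Big(\Big(b+\sqrt{b/(\gamma+b^2/M^2)}\Big)\,\varepsilon^{-1}\Big).$$
The lower bound holds for every linear estimator that costs $b$ evaluations per iteration on average and is exact when all terms coincide. This includes SVRG, SARAH and PAGE with any sampling order. Without momentum, the best complexity in this class over all batch sizes is $\Theta(M^{2/3}/\varepsilon)$. The proof rests on an inequality that holds for all linear-span methods.

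**Keywords:** variational inequalities · finite-sum problems · batching · negative momentum · lower bounds

## 1 Introduction

We study the problem of finding $x^*\in\mathcal X$ with
$$\langle F(x^*),x-x^*\rangle+g(x)-g(x^*)\ge0\quad\text{for all }x\in\mathcal X,\qquad F=\frac1M\sum_{m=1}^MF_m,\tag{1}$$
where $F$ is monotone and $g$ is convex. One special case suffices for all our lower bounds.

**Example (Bilinear game).** The problem $\min_{x_1}\max_{x_2}x_1^\top Ax_2$ has the form (1) with $g=0$ and the skew-symmetric operator $F(x_1,x_2)=(Ax_2,-A^\top x_1)$.

A natural way to exploit the sum in (1) is to insert a variance-reduced estimator into a deterministic method. The methods with complexity $\mathcal O(\sqrt M/\varepsilon)$ do something more: they also pull the iterate toward a reference point. In the batched method of Pichugin et al. [16], this pull is the negative momentum $\gamma(w^k-x^k)$. That paper calls the term necessary but does not prove it.

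Nonconvex minimization gives a reason for doubt. There the SVRG estimator gives a factor $M^{2/3}$ [17], and changing the estimator alone improves it to $\sqrt M$ [8,12]. This leads to our question.

> *Can a better estimator, stepsize or batch size keep the complexity of [16] when the negative momentum is weakened or removed?*

**Our contribution and related works.** Negative momentum comes from Katyusha [3]. For variational inequalities, a pull toward the reference point is used in [1,6,11,16]. Without it, Alacaoglu et al. [2] obtain $\mathcal O(M/\varepsilon)$. Tran-Dinh [18] obtains a factor $M^{2/3}$ for the residual by using large batches, and [19] also studies biased estimators. The finite-sum lower bounds of Han et al. [9] and Zhou [21] have order $\sqrt M/\varepsilon$ under mean-square Lipschitz continuity. They apply equally with and without momentum. We know of no earlier lower bound that separates the two cases.

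We answer the question negatively for constant stepsizes, the averaged iterate, and estimators that are exact on identical terms.

- Theorem 1 bounds from below the error of any linear-span method. It uses only the number of evaluations and the behavior of the method on identical terms.
- Theorem 2 deduces a lower bound for the optimistic scheme in terms of its momentum and its cost per iteration. Under mild restrictions on the stepsize and horizon, it also covers SAGA up to a logarithmic factor.
- Theorem 3 extends the analysis of [16] to weaker momentum and shows that the bound for exact estimators is tight.

**Table 1.** Evaluations needed for expected gap $\varepsilon$, in units of $LR^2/\varepsilon$, for small $\varepsilon$. The last two rows concern scheme (3) with exact estimators.

| Reference | Setting | Complexity |
|---|---|---|
| Alacaoglu et al. [2] | no momentum, $b=1$ | $\mathcal O(M)$ |
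| Alacaoglu and Malitsky [1] | momentum, $b=1$ | $\mathcal O(\sqrt M)$ |
| Pichugin et al. [16] | $\gamma=b/M\le 1/16$ | $\mathcal O(b+\sqrt M)$ |
| Han et al. [9] | span methods, mean-square Lipschitz terms | $\Omega(\sqrt M)$ |
| **This paper** | $0\le\gamma\le\min\{b/M,1/16\}$ | $\Theta\big(b+\sqrt{b/(\gamma+b^2/M^2)}\big)$ |
| **This paper** | $\gamma=0$, best $b$ | $\Theta(M^{2/3})$ |

Our proofs borrow several ideas. Describing a method by a polynomial is classical [4,5,13]. The hard problem is built from the creation operators of free probability [20]. Counting evaluations by the dimensions of subspaces is in the spirit of Nisan's rank method [15].

## 2 Problem Setup and Assumptions

The space $\mathcal X$ is Euclidean, of arbitrary finite dimension. The function $g$ is proper, convex and lower semicontinuous.

**Assumption 1.**
- The operator $F$ is monotone on $\mathcal X$.
- Each $F_m$ is $L$-Lipschitz on $\mathcal X$.
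- A closed ball $\mathcal C$ of radius $R$ contains the starting point $x^0$ and a solution of (1).

As in [16], the terms $F_m$ need not be monotone. Accuracy is measured by
$$\operatorname{Gap}(x)=\sup_{u\in\mathcal C}\big[\langle F(u),x-u\rangle+g(x)-g(u)\big].$$
An *evaluation* is the computation of one $F_m$ at one point.

We call a problem *bilinear* if $g=0$, all $F_m$ are linear, $F$ is the operator of a bilinear game, and $\mathcal C$ is centered at the solution $0$. For such a problem, $\operatorname{Gap}(x)=R\|Fx\|$.

**Definition 1.** Let $g=0$. A *run* with $Q$ evaluations consists of indices $m_1,\dots,m_Q$ and points
$$y_i=x^0+\sum_{l<i}\kappa_{il}F_{m_l}(y_l),\qquad i=1,\dots,Q+1.\tag{2}$$
Its output is $\hat x=y_{Q+1}$. The indices and the real coefficients $\kappa_{il}$ may be random and adaptive.

The *skeleton* of the run is obtained by keeping the coefficients and replacing every $F_m$ by one operator $G$. For $G=\lambda I$, the skeleton outputs $P(\lambda)x^0$, where $P$ is a polynomial. We call $P$ the *skeleton polynomial*.

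## 3 Main Part

We consider the optimistic scheme with constant parameters $\eta>0$ and $\gamma\ge0$:
$$x^{k+1}=\operatorname{prox}_{\eta g}\big(x^k+\gamma(w^k-x^k)-\eta\Delta^k\big),\qquad x^{-1}=x^0,\qquad \bar x^K=\frac1K\sum_{k=1}^Kx^k.\tag{3}$$
Here $w^k$ is any convex combination of $x^0,\dots,x^k$, and $\Delta^k$ is a linear combination of the evaluations made so far. When $g=0$, the query points may be any points of the form (2). The output $\bar x^K$ is the point whose gap is bounded in the proof of [16].

The method of [16] is the following instance of (3).

> **Algorithm 1** ([11,16]). Fix $p\in(0,1]$ and a batch size $b$, and set $w^{-1}=w^0=x^0$. At iteration $k$:
> 1. Draw a multiset $S^k$ of $b$ independent uniform indices.
> 2. Set $\Delta^k=\frac1b\sum_{j\in S^k}\big(2F_j(x^k)-F_j(x^{k-1})-F_j(w^{k-1})\big)+F(w^{k-1})$.
> 3. Compute $x^{k+1}$ by (3).
> 4. Set $w^{k+1}=x^{k+1}$ with probability $p$, and $w^{k+1}=w^k$ otherwise.

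**Definition 2.** The estimator is *centered* if, in the skeleton,
$$\Delta^k=2G(x^k)-G(x^{k-1})+\sum_{j=0}^kc_{kj}G(x^j),$$
where $\sum_j|c_{kj}|\le2$ and each $c_{kj}$ has mean zero given the history before iteration $k$. It is *exact* if all $c_{kj}$ vanish. We put $\ell=1$ for exact estimators and $\ell=\ln(4K)$ for other centered ones.

The estimator of Algorithm 1 is exact. So is $\Delta^k=2v^k-v^{k-1}$, with $v^{-1}=v^0$, when $v^k$ is the minibatch, SVRG [10], SARAH [14], SPIDER [8] or PAGE [12] estimate of $F(x^k)$. Exactness does not require unbiasedness, and it does not depend on how the batches or refresh times are chosen.

The SAGA [7] estimator
$$\Delta^k=\frac1b\sum_{j\in S^k}\big(2F_j(x^k)-F_j(x^{k-1})-F_j(\phi_j)\big)+\frac1M\sum_mF_m(\phi_m),$$
with uniform sampling and stored iterates $\phi_m$, is centered.

Our first theorem applies to every run, whether or not it has the form (3).

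**Theorem 1.** *Let $\omega>0$, $0<\delta\le1/25$, and let $n\ge1/\delta$ be an integer. There are a bilinear problem with $\|x^0\|=R$ and*
$$\|F_m\|\le2\omega+5\omega\sqrt{\delta M}\qquad(m=1,\dots,M),$$
*and points $z_1,\dots,z_n\in\mathbb C$ with $\operatorname{Re}z_j\ge\omega\delta$ and $|z_j|\le3\omega$, such that every run on this problem with $Q+M\le Mn/4$ satisfies*
$$\operatorname{Gap}(\hat x)\ge\frac{R^2}4\,e^{-6n\delta}\min_{1\le j\le n}|z_jP(-z_j)|.$$

The proof is in Appendix A. The points $-z_j$ lie in the open left half-plane, where a monotone operator has no eigenvalues. Thus a method that makes few evaluations needs a skeleton that also tolerates slightly expanding dynamics. Negative momentum provides this tolerance, and the next theorem shows how much of it is required.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Suppose that scheme (3) with a centered estimator makes $K$ iterations and at most $BK$ evaluations in expectation, on every problem satisfying Assumption 1. Let*
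$$B\ge1,\qquad BK\ge M,\qquad 0\le\gamma\le\min\{1,B/M\},\qquad \eta\le4/L,\qquad \ell\le\sqrt M.$$
*Put $\Gamma=\gamma+\ell B^2/M^2+1/K$. Then some bilinear problem satisfying Assumption 1 has*
$$\mathbb E\operatorname{Gap}(\bar x^K)\ge c\,\frac{LR^2}K\Big(1+\frac1{\sqrt{B\Gamma}}\Big).\tag{4}$$
*If also $\eta\ge C\sqrt{B\Gamma}/L$, then some such problem has*
$$\mathbb E\operatorname{Gap}(\bar x^K)\ge\frac{R^2}{64\eta K}\,e^{K\Gamma}.\tag{5}$$
*For exact estimators, (4) holds for every $\eta>0$.*

The proof is in Appendix B. Informally, we choose $\eta\omega$ of order $B/M$. The skeleton at $-z_j$ then expands at a rate of order $\eta^2L^2/B$ per iteration. The optimistic step offsets a rate of order $B^2/M^2$, and the momentum offsets a rate of order $\gamma$.

The matching upper bound is proved in Appendix C. Up to constants, the case $\gamma=p$ is due to [16].

**Theorem 3.** *Under Assumption 1, run Algorithm 1 with*
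$$0\le\gamma\le\min\Big\{p,\frac1{16}\Big\},\qquad\eta=\min\Big\{\frac{\sqrt{b(\gamma+p^2)}}{12L},\frac1{8L}\Big\}.$$
*Then $\mathbb E\operatorname{Gap}(\bar x^K)\le8R^2/(\eta K)$.*

To express both results as oracle complexities, define
$$\mathcal N(b,\gamma)=\Big(b+\sqrt{\frac b{\gamma+b^2/M^2}}\Big)\frac{LR^2}\varepsilon.$$

**Corollary 1.** *Let $\varepsilon\le c_0LR^2/M$, where $c_0\in(0,1]$ is a small absolute constant.*

*(a) Suppose that scheme (3) with an exact estimator guarantees $\mathbb E\operatorname{Gap}(\bar x^K)\le\varepsilon$ under Assumption 1, using at most $BK$ evaluations in expectation. If $B\ge1$ and $\gamma\le\min\{1,B/M\}$, then $BK=\Omega(\mathcal N(B,\gamma))$.*

*(b) For $1\le b\le M$, $p=b/M$ and $\gamma\le\min\{p,1/16\}$, Algorithm 1 gives this guarantee with $B=5b$ and $BK=\mathcal O(\mathcal N(b,\gamma))$.*

*Proof.* Scale so that $L=R=1$.

(a) Suppose that $BK<M$. Theorem 2 then applies with $M/K$ in place of $B$, and with $\Gamma\le3/K$. It gives $\varepsilon\ge c/\sqrt{3M}$, which is false for small $c_0$. Hence $BK\ge M$.

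Write $\Gamma_0=\gamma+B^2/M^2$. Inequality (4) gives
$$BK\ge\frac{cB}\varepsilon,\qquad (BK)^2\frac{\Gamma_0}B+BK\ge\frac{c^2}{\varepsilon^2}.$$
The second bound implies $BK=\Omega(\min\{\sqrt{B/\Gamma_0}/\varepsilon,\,1/\varepsilon^2\})$. The first entry of the minimum is the smaller one, because $\sqrt{B/\Gamma_0}\le M\le1/\varepsilon$.

(b) Take $K=\lceil8/(\eta\varepsilon)\rceil\ge M$ in Theorem 3. The expected cost is at most $M+K(3b+pM)\le5bK$. ∎

These bounds have three consequences for exact estimators.

1. **Without momentum, the method is sensitive to the batch size.** For $\gamma=0$, the complexity is $\Theta((b+M/\sqrt b)LR^2/\varepsilon)$. Batches of constant size give no gain over the deterministic method. The best factor is $M^{2/3}$, attained only for $b\asymp M^{2/3}$.
2. **The momentum of [16] is minimal up to a constant.** As $M\to\infty$, complexity $\mathcal O(\sqrt MLR^2/\varepsilon)$ requires $\gamma=\Omega(B/M)$. Indeed, for $\gamma\le\min\{1,B/M\}$, part (a) forces both $B=\mathcal O(\sqrt M)$ and $\gamma+B^2/M^2=\Omega(B/M)$.
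3. **The stepsize of [16] is maximal up to a constant.** In Algorithm 1, let $\gamma=p=b/M$ and $K\ge1/p$. If $\eta\le4/L$ exceeds a large constant multiple of $\sqrt{\gamma b}/L$, then by (5) the worst-case gap grows exponentially in $pK$.

## 4 Conclusion

For the constant-stepsize optimistic scheme with averaging, no exact estimator can replace the negative momentum of [16]. Corollary 1 gives the cost of every weaker momentum up to absolute constants.

Our constants are not optimized and are far from practical values. The hard problem has exponentially large dimension, and its terms are not individually monotone. We do not know whether the same bounds hold in moderate dimension, for monotone terms, or with variable stepsizes. Theorem 1 remains valid for variable stepsizes, so it may help with the last question.

## A Proof of Theorem 1

By scaling, assume $R=1$. We first construct the problem and then prove two lemmas.

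**The problem.** Let $\mathcal H$ be the complex Hilbert space with an orthonormal basis indexed by finite words over $\{0,1,\dots,M\}$. Let $x^0$ be the basis vector of the empty word, and let $S_i$ prepend the letter $i$. The maps $S_0,\dots,S_M$ are isometries. Their ranges are orthogonal to each other and to $x^0$. Put $\beta=5\omega\sqrt{\delta M}$ and
$$F=\omega(S_0^*-S_0),\qquad F_m=F+\beta\Big(S_m-\frac1M\sum_{i=1}^MS_i\Big).$$
Then $F$ is the mean of the $F_m$, $F^*=-F$, and $\|F_m\|\le2\omega+\beta$.

The finite-dimensional problem is the compression of these operators to the real span of the words of length at most $Mn$. Its operator is skew-symmetric and exchanges words of even and odd length, so the problem is bilinear.

The $i$-th evaluation of a run is supported on words of length at most $i$. Hence, when $Q+M\le Mn/4$, compression changes neither the run nor $F\hat x$. We may therefore work in $\mathcal H$.

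**The points.** For $j=1,\dots,n$, set $\varphi_j=\pi j/(3n)$, $\zeta_j=e^{-\delta+\mathrm i\varphi_j}$ and
$$z_j=\omega(\zeta_j^{-1}-\zeta_j)=2\omega(\sinh\delta\cos\varphi_j-\mathrm i\cosh\delta\sin\varphi_j).$$
Since $\cos\varphi\ge1/2$ on $[0,\pi/3]$, we have $\operatorname{Re}z_j\ge\omega\delta$, and the numbers $\operatorname{Im}z_j$ are at least $\omega/n$ apart. Also $|z_j|\le3\omega$.

The operator $F+z_j$ is invertible because $F$ is skew-adjoint. From $S_0^*S_0=I$ we get
$$F+z_j=\frac\omega{\zeta_j}(I+\zeta_jS_0^*)(I-\zeta_jS_0).\tag{6}$$

**Notation for a run.** Fix a run and append the $M$ evaluations $F_m(\hat x)$. Let $Y_m$ be the complex span of the points at which $F_m$ is evaluated. Then
$$\frac1M\sum_m\dim Y_m\le\frac n4.\tag{7}$$
Put
$$\alpha_j=-z_jP(-z_j),\qquad\alpha=\min_j|\alpha_j|,\qquad d_j=\frac\omega{\zeta_j}(F+z_j)^{-1}F\hat x.$$
Let $Z=\operatorname{diag}(\zeta_1,\dots,\zeta_n)$, and define $D:\mathbb C^n\to\mathcal H$ by $Da=\sum_ja_jd_j$.

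**Lemma 1.** *There is a linear map $V:\mathbb C^n\to\mathcal H$ such that, for all $a\in\mathbb C^n$,*
$$\|Va\|^2\ge6ne^{-12n\delta}\alpha^2\|a\|^2,\tag{8}$$
$$\|VZ^{-1}a\|^2\ge\|Va\|^2+\frac{25\delta}M\sum_{m=1}^M\operatorname{dist}^2\big((V-D)a,Y_m\big).\tag{9}$$

*Proof.* Let $W_j$ be the span of the vectors $(F_m+z_j)y$ over all evaluated pairs $(m,y)$. Modulo $W_j$, each evaluation $F_my$ equals $-z_jy$. Induction along (2) therefore gives $\hat x\equiv P(-z_j)x^0$. The appended evaluations then give $F\hat x\equiv\alpha_jx^0$.

Consequently, there are $u_{jm}\in Y_m$ with
$$F\hat x-\alpha_jx^0=\sum_m(F_m+z_j)u_{jm}.$$
With $u_j=\sum_mu_{jm}$, this reads
$$(F+z_j)u_j=F\hat x-f_j,\qquad f_j=\alpha_jx^0+\beta\sum_{m=1}^MS_m\Big(u_{jm}-\frac{u_j}M\Big).\tag{10}$$

Note that $S_0^*f_j=0$. Define $v_j=\sum_{s\ge0}\zeta_j^sS_0^sf_j$ and $Va=\sum_ja_jv_j$. By (6), $(F+z_j)v_j=(\omega/\zeta_j)f_j$. Comparing with (10), we obtain
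$$\sum_ja_ju_j=\frac1\omega(D-V)Za.\tag{11}$$

The coordinate of $v_j$ along $S_0^sx^0$ is $\alpha_j\zeta_j^s$. Keeping only these coordinates for $s<6n$ gives
$$\|Va\|^2\ge e^{-12n\delta}\sum_{s=0}^{6n-1}\Big|\sum_ja_j\alpha_je^{2\pi\mathrm ijs/(6n)}\Big|^2=6ne^{-12n\delta}\sum_j|a_j\alpha_j|^2,$$
by the discrete Parseval identity. This proves (8).

Next, $v_j=f_j+\zeta_jS_0v_j$, and every $f_j$ is orthogonal to the range of $S_0$. Thus
$$\|Va\|^2=\|VZa\|^2+\Big\|\sum_ja_jf_j\Big\|^2.$$
The ranges of the $S_m$ are orthogonal, and $\sum_ja_ju_{jm}\in Y_m$. Hence
$$\Big\|\sum_ja_jf_j\Big\|^2\ge\frac{\beta^2}{M^2}\sum_m\operatorname{dist}^2\Big(\sum_ja_ju_j,\,Y_m\Big).$$
Insert (11) and $\beta^2=25\omega^2\delta M$, and replace $a$ by $Z^{-1}a$. This gives (9). ∎

**Lemma 2.** $\sum_j\|d_j\|^2\le6n^2\|F\hat x\|^2$.

*Proof.* For real $\lambda$, the spacing of the $z_j$ and the bound $1/\delta\le n$ give
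$$\sum_j\frac{\omega^2}{|z_j+\mathrm i\lambda|^2}\le2\sum_{l\ge0}\frac1{\delta^2+l^2/n^2}\le\frac2{\delta^2}+\frac{\pi n}\delta\le(2+\pi)n^2.$$
Apply the spectral theorem to the skew-adjoint operator $F$, and use $|\zeta_j|^{-2}(2+\pi)\le e^{2/25}(2+\pi)\le6$. ∎

*Proof of Theorem 1.* Suppose that $\|F\hat x\|<\frac14e^{-6n\delta}\alpha$, and put $\sigma^2=6ne^{-12n\delta}\alpha^2>0$.

By Lemma 2, the squared singular values of $D$ sum to at most $n\sigma^2/16$. So at most $n/4$ singular values exceed $\sigma/2$. Together with (8), this gives a subspace $\mathcal L\subseteq\mathbb C^n$ of dimension at least $3n/4$ on which
$$\|(V-D)a\|\ge\tfrac12\|Va\|.$$

Let $H_0=V^*V$, which is positive definite by (8). For $m\ge1$, let $H_m$ be the matrix of the Hermitian form
$$a\mapsto\|Va\|^2+25\delta\operatorname{dist}^2\big((V-D)a,Y_m\big).$$
Then $H_m\succeq H_0$. The subspace $\{a\in\mathcal L:(V-D)a\perp Y_m\}$ has dimension at least $3n/4-\dim Y_m$. On it, the form is at least $(1+25\delta/4)\|Va\|^2$. The Courant–Fischer theorem, applied to $H_0^{-1/2}H_mH_0^{-1/2}$, gives
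$$\ln\det H_m\ge\ln\det H_0+\Big(\frac{3n}4-\dim Y_m\Big)\ln\Big(1+\frac{25\delta}4\Big).$$

Inequality (9) says that $(Z^{-1})^*H_0Z^{-1}\succeq\frac1M\sum_mH_m$. The left side has determinant $e^{2n\delta}\det H_0$. Since $\ln\det$ is monotone and concave, (7) yields
$$2n\delta\ge\frac n2\ln\Big(1+\frac{25\delta}4\Big)\ge\frac52n\delta,$$
where we used $\ln(1+x)\ge4x/5$ on $[0,1/4]$. This is a contradiction. Since $\operatorname{Gap}(\hat x)=\|F\hat x\|$, the theorem follows. ∎

## B Proof of Theorem 2

We first estimate the skeleton polynomial $P$ of $\bar x^K$.

**Lemma 3.** *Let the estimator be centered. Fix $z\in\mathbb C$, and put $h=\eta z$ and $a=\operatorname{Re}h$. If $a>0$ and $a\ge10^4(\gamma+\ell|h|^2)$, then with probability at least $1-1/(4K)$,*
$$\eta K\,|zP(-z)|\ge\tfrac12e^{aK/2}-1.$$

*Proof.* Let $X_k$ be the value at $-z$ of the skeleton polynomial of $x^k$, and let $\mu_k=\max_{j\le k}|X_j|$. Then $X_{-1}=X_0=1$ and
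$$X_{k+1}=X_k+\gamma(\widetilde X_k-X_k)+h(2X_k-X_{k-1}+\epsilon_k).$$
Here $|\widetilde X_k|\le\mu_k$, and $\epsilon_k=\sum_jc_{kj}X_j$ is a martingale difference with $|\epsilon_k|\le2\mu_k$.

Since $a\le|h|$, the hypothesis gives $\gamma\le|h|\le10^{-4}$. Hence $|X_{k+1}-X_k|\le7|h|\mu_k$ and $\mu_k\le2^k$. It follows that
$$X_{k+1}=(1+h)X_k+e_k,\qquad|e_k-h\epsilon_k|\le(2\gamma+7|h|^2)\mu_k.\tag{12}$$

*Step 1: the errors.* Put $\lambda=|1+h|/(1+h)$ and $\Sigma_k=\sum_{i<k}\mu_i^2$. We claim that, with probability at least $1-1/(4K)$,
$$\Big|\sum_{i<k}\nu^{i+1}\epsilon_i\Big|\le14\sqrt{\ell\Sigma_k}\qquad\text{for all }k\le K\text{ and }\nu\in\{1,\lambda\}.\tag{13}$$

For exact estimators the left side is zero. Otherwise, let $N_k$ be the real or imaginary part of the sum. The maximal Azuma–Hoeffding inequality with predictable increment bounds gives
$$\mathbb P\big(\exists k:\ \Sigma_k\le v,\ |N_k|\ge y\big)\le2e^{-y^2/(8v)}.$$
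Use it with $v=4^l$ and $y=2^l\sqrt{24\ell}$ for $l=1,\dots,K$. The total failure probability is at most $8Ke^{-3\ell}\le1/(4K)$. For $1\le k\le K$, the number $\Sigma_k$ lies in one of the intervals $[4^{l-1},4^l]$. Since $2\sqrt{48}<14$, (13) follows.

On the event (13), relation (12) gives, for both values of $\nu$,
$$\Big|\sum_{i<k}\nu^{i+1}e_i\Big|\le\mathcal E_k:=\frac{7a}{10^4}\sum_{i<k}\mu_i+\frac{14}{100}\sqrt{a\Sigma_k}.\tag{14}$$

*Step 2: growth.* Put $a'=|1+h|-1\ge a$, $\psi_k=\lambda^kX_k$ and $\Psi_k=1+a'\sum_{i<k}\psi_i$. By (12),
$$\psi_{k+1}=(1+a')\psi_k+\lambda^{k+1}e_k,$$
so $|\psi_k-\Psi_k|\le\mathcal E_k$.

We show by induction that $\mathcal E_k\le|\Psi_k|/4$. This is clear for $k=0$. Suppose it holds for all $i<k$. For these $i$, the identity $\Psi_{i+1}=\Psi_i+a'\psi_i$ gives
$$|\Psi_{i+1}|\ge(1+\tfrac34a)|\Psi_i|,\qquad\mu_i\le\tfrac54|\Psi_i|.$$
Telescoping yields $a\sum_{i<k}\mu_i\le\frac53|\Psi_k|$, and then $a\Sigma_k\le\frac{25}{12}|\Psi_k|^2$. Substituting in (14) gives $\mathcal E_k\le|\Psi_k|/4$.

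In particular, $|\Psi_K|\ge(1+\frac34a)^K\ge e^{aK/2}$ and $|X_K|\ge\frac34|\Psi_K|$.

*Step 3: the average.* Summing (12) gives
$$\eta K\,zP(-z)=h\sum_{k=1}^KX_k=(1+h)(X_K-1)-\sum_{k<K}e_k.$$
Since $|1+h|\ge1$, the modulus is at least $|X_K|-1-\mathcal E_K\ge\frac12|\Psi_K|-1$. ∎

*Proof of Theorem 2.* Scale so that $L=R=1$. Put $\rho=B/M$ and $\eta_*=\sqrt{B\Gamma}$. Since $B\ge1$ and $\Gamma\ge1/K$,
$$K^{-1}(1+1/\eta_*)\le2.\tag{15}$$
In the first two cases we identify $\mathbb R^2$ with $\mathbb C$ and take $x^0=1$.

*Case 1: $\eta>4$ and the estimator is exact.* Let $F_m(x)=\mathrm ix$ for all $m$. Then
$$x^{k+1}=(1-\gamma-2\mathrm i\eta)x^k+\gamma w^k+\mathrm i\eta x^{k-1}.$$
By induction, $|x^{k+1}|\ge(\eta-1)|x^k|\ge3|x^k|$. Hence $\operatorname{Gap}(\bar x^K)\ge3^K/(2K)\ge1$, and (15) gives (4).

*Case 2: $\eta\le4$ and $\eta<C\eta_*$.* Let $F_m(x)=\mathrm i\omega x$ for all $m$, with $\omega=\min\{1,1/(15\eta K)\}$. While the iterates stay within $1/2$ of $1$, we have $|\Delta^k|\le\frac{15}2\omega$, and therefore
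$$|x^{k+1}-1|\le\max_{j\le k}|x^j-1|+\tfrac{15}2\eta\omega.$$
So all iterates up to $x^K$ stay within $1/2$ of $1$. Thus
$$\operatorname{Gap}(\bar x^K)\ge\frac\omega2=\min\Big\{\frac12,\frac1{30\eta K}\Big\}.$$
Together with (15), this gives (4).

*Case 3: $C\eta_*\le\eta\le4$.* Put $t=\sqrt{\eta/\eta_*}\ge\sqrt C$ and
$$n=\lceil t\rho K\rceil,\qquad\omega=\frac{14n}{\eta K},\qquad\delta=\frac{\gamma+1/K}{100\rho}+9\cdot10^4\,\ell\eta\omega.$$
Since $\rho K\ge1$, we have $n\le2t\rho K$ and $14t\rho\le\eta\omega\le28t\rho$. The following four facts hold once the absolute constant $C$ is large enough.

1. *$\delta\le1/25$ and $n\le K$.* From $\ell^2\le M$ we get
$$(\ell\rho)^3\le M\ell\rho^3=B\ell\rho^2\le\eta_*^2\le16/t^4.$$
So $t\ell\rho=\mathcal O(t^{-1/3})$, which makes both $n/K$ and the second term of $\delta$ small. The first term is at most $1/50$, because $\gamma+1/K\le2\rho$.

2. *$n\delta\ge tK\Gamma/100\ge1$.* This follows from $\delta\ge\Gamma/(100\rho)$ and $K\Gamma\ge1$.

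3. *$2\omega+5\omega\sqrt{\delta M}\le1$.* Since $\eta\ge t^2\rho$, we have $\omega\le28/t$. Also $\delta=\mathcal O(t\Gamma/\rho)$, so
$$\omega^2\delta M=\mathcal O(t^3B\Gamma/\eta^2)=\mathcal O(1/t).$$

4. *$\eta\omega\delta\ge10^4(\gamma+9\ell\eta^2\omega^2)$.* This follows from the definition of $\delta$ and from $\eta\omega/(100\rho)\ge14t/100\ge10^4$.

By facts 1–3, Theorem 1 applies, and its problem satisfies Assumption 1. Run the scheme on this problem.

By Markov's inequality, $Q\le2BK$ with probability at least $1/2$. On this event, $Q+M\le3BK\le Mn/4$.

By fact 4, Lemma 3 applies at each $z_j$, with $aK/2\ge\eta\omega\delta K/2=7n\delta$. Since $n\le K$, a union bound shows that with probability at least $3/4$,
$$\min_j|z_jP(-z_j)|\ge\frac{\frac12e^{7n\delta}-1}{\eta K}\ge\frac{e^{7n\delta}}{4\eta K}.$$

Both events hold together with probability at least $1/4$. The gap is nonnegative, so Theorem 1 and fact 2 give
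$$\mathbb E\operatorname{Gap}(\bar x^K)\ge\frac{e^{n\delta}}{64\eta K}\ge\frac{e^{tK\Gamma/100}}{64\eta K}.$$
For $t\ge100$, this implies (5). The same quantity is at least $e^{t/100}/(64t^2\eta_*K)$. Since $e^{t/100}/t^2$ is bounded away from zero and $\eta_*\le1$, (4) follows as well. ∎

## C Proof of Theorem 3

We follow the Lyapunov arguments of [1,16], with two changes: the reference point gets the weight $\gamma/p$, and Lemma 4 controls the noise when $\gamma$ is small. Put
$$d^k=\eta\big(F(x^k)-F(x^{k-1})\big),\qquad\xi^k=\eta\Delta^k-\eta F(x^k)-d^k,$$
$$A=\sum_{k<K}\mathbb E\|x^{k+1}-x^k\|^2,\qquad W=\sum_{k<K}\mathbb E\|x^{k+1}-w^k\|^2,\qquad\Xi=\sum_{k<K}\mathbb E\|\xi^k\|^2.$$
The vector $\xi^k$ has conditional mean zero, and $\|d^k\|\le\frac18\|x^k-x^{k-1}\|$.

**Lemma 4.** $\frac92\Xi\le\frac13A+\frac\gamma{16}W$.

*Proof.* The $b$ samples are independent and the terms are $L$-Lipschitz. Hence, as in [16, Lemma 2],
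$$\mathbb E\|\xi^k\|^2\le\frac{2\eta^2L^2}b\,\mathbb E\big[\|x^k-w^{k-1}\|^2+\|x^k-x^{k-1}\|^2\big].$$
The right side vanishes for $k=0$. The choice of $\eta$ thus gives $\frac92\Xi\le\frac1{16}(\gamma+p^2)(A+W)$.

We also have $\mathbb E\|x^k-w^k\|^2=(1-p)\,\mathbb E\|x^k-w^{k-1}\|^2$. By Minkowski's inequality, $\sqrt W\le\sqrt A+\sqrt{1-p}\sqrt W$, so $p^2W\le4A$. Therefore
$$(\gamma+p^2)(A+W)\le\big(\tfrac1{16}+1+4\big)A+\gamma W,$$
which proves the lemma. ∎

*Proof of Theorem 3.* Let $\vartheta=\gamma/p\le1$, and define
$$\Phi_k(u)=(1-\gamma)\|x^k-u\|^2+\vartheta\|w^k-u\|^2-2\langle d^k,x^k-u\rangle,$$
$$r_k(u)=\vartheta\big(\|w^{k+1}-u\|^2-p\|x^{k+1}-u\|^2-(1-p)\|w^k-u\|^2\big)-2\langle\xi^k,x^k-u\rangle.$$
The optimality condition of the proximal step gives, for $u\in\operatorname{dom}g$,
$$\begin{aligned}
2\eta\big[\langle F(x^{k+1}),&\,x^{k+1}-u\rangle+g(x^{k+1})-g(u)\big]\\
&\le2\big\langle(1-\gamma)x^k+\gamma w^k-x^{k+1}+d^{k+1}-d^k-\xi^k,\;x^{k+1}-u\big\rangle\\
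&=\Phi_k(u)-\Phi_{k+1}(u)+r_k(u)-2\langle d^k+\xi^k,x^{k+1}-x^k\rangle\\
&\qquad-(1-\gamma)\|x^{k+1}-x^k\|^2-\gamma\|x^{k+1}-w^k\|^2.
\end{aligned}$$

Sum over $k<K$, take the supremum over $u\in\mathcal C\cap\operatorname{dom}g$, and take expectations. By monotonicity of $F$ and convexity of $g$, the left side is at least $2\eta K\,\mathbb E\operatorname{Gap}(\bar x^K)$. We bound the right side in three parts.

*Telescoping terms.* Since $\|x^0-u\|\le2R$, we have $\Phi_0(u)\le8R^2$. Also
$$-\Phi_K(u)\le\frac{\|d^K\|^2}{1-\gamma}\le\frac1{60}\|x^K-x^{K-1}\|^2.$$

*Inner products.* By Young's inequality, the terms with $d^k$ contribute at most $A/4$. The terms with $\xi^k$ contribute at most $A/4+4\Xi$.

*Martingale terms.* The function $r_k$ is affine, $\mathbb Er_k(x^0)=0$, and $\nabla r_k=2\chi^k$, where
$$\chi^k=\xi^k-\vartheta\big(w^{k+1}-px^{k+1}-(1-p)w^k\big).$$
The $\chi^k$ are martingale differences, and the two parts of $\chi^k$ are uncorrelated. Since $\vartheta^2p\le\gamma$, we get $\sum_k\mathbb E\|\chi^k\|^2\le\Xi+\gamma W$. Consequently,
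$$\mathbb E\sup_{u\in\mathcal C}\sum_kr_k(u)\le4R\,\mathbb E\Big\|\sum_k\chi^k\Big\|\le8R^2+\frac12(\Xi+\gamma W).$$

Adding the three bounds and applying Lemma 4, we obtain
$$2\eta K\,\mathbb E\operatorname{Gap}(\bar x^K)\le16R^2-\Big(\frac{15}{16}-\frac12-\frac1{60}\Big)A-\frac\gamma2W+\frac92\Xi\le16R^2.\qquad∎$$
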